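\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\Expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\ind}[1]{\mathbb{I}\left({#1}\right)}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ess}{\mathfrak{s}}

\title{Unbiasedness of the Frankenfilter via a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a particle filter lets its own simulations decide how many particles to use, its estimator of the likelihood can be biased. The Frankenfilter of Sherlock, Golightly and Lee simulates until a target amount of success has accumulated, within fixed limits on the number of simulations, and their main theorem is that its estimator is unbiased. We give a much shorter proof of this theorem, in full generality. An average over the retained particles equals an ordinary fixed-size average plus a telescoping sum, each of whose terms has mean zero. Moreover, after the first observation the filter is simply a new Frankenfilter with a different prior, so the theorem can serve as its own inductive hypothesis. The proof never conditions on when or why the simulation stopped, and it relies on no earlier result about particle filters or sequential sampling.
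\end{abstract}

\section{Introduction}
\label{sec.intro}

Let $\{X_t\}$ be a Markov process, in discrete or continuous time, on a measurable space $\cX$, with $X_0\sim p_0$. The process is seen only through observations $y_1,\dots,y_T$, where $y_t$ has conditional likelihood $f_t(y_t|x)\ge 0$ given $X_t=x$. Writing $p_t(\cdot|x)$ for the law of $X_t$ given $X_{t-1}=x$, the likelihood is
\[
P(y_{1:T})=\int p_0(\md x_0)\prod_{t=1}^T p_t(\md x_t|x_{t-1})\,f_t(y_t|x_t).
\]
Particle Metropolis--Hastings \citep{ADH2010} replaces this integral with a non-negative estimator, and targets the correct posterior when that estimator is unbiased.

The Frankenfilter of \cite{SGL2026} supplies such an estimator while adapting its effort to each observation. Every simulation earns a non-negative amount of `success', and simulation continues until the total reaches a threshold, $\ess$, subject to there being at least $m_-$ and at most $m_+$ simulations. Unbiasedness is Theorem 1 of that article, and is the result on which the use of the filter rests. Our purpose is to prove it more simply.

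\textbf{Notation and conventions}. The observation times are labelled $1,\dots,T$; this loses nothing, since the kernels may depend on $t$. All functions are measurable, expectations of non-negative variables take values in $[0,\infty]$, $0\times\infty=0$, and an empty product is $1$.

\subsection{Existing proofs of unbiasedness}

A proof has two jobs: it must deal with the random number of particles within one inter-observation interval, and it must link the intervals together.

The first job has a long history. \cite{Pathak1976} uses sufficiency to obtain unbiased estimators when sampling stops at a cost budget, and \cite{Kremers1987} treats Bernoulli sampling with bounds on the sample size; see also \cite{KreRob1987} and \cite{GlyHei1990}. Unbiased filters with a random, uncapped number of simulations appear in \cite{AmrKun2011}, \cite{Alive2015} and \cite{Kud2020}, the last of which computes the relevant expectation from a negative binomial distribution. With a cap and a general measure of success that distribution is unavailable. \cite{SGL2026} instead distinguishes three ways in which the simulation can end, and argues that the retained particles are exchangeable conditional on each.

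For the second job, \cite{SGL2026} follows \cite{Pitt2012} and \cite{Kud2020} in finding the conditional expectation, given the past, of a block of consecutive factors of the estimator. One lemma treats a single factor, another extends the block by induction, and a further calculation handles the first interval. Two forms of the estimator, according to whether or not a particle was discarded, are carried throughout. A more compact alternative is the martingale decomposition of \cite{DelMoral2004}, which \cite{Alive2015} applies to the alive particle filter; see also \cite{NLS2014}. This works with unnormalised particle measures and a semigroup of kernels, and still leaves the first job to be done. For the Frankenfilter itself we know of no proof besides the original.

\subsection{Our contribution and the layout of this note}

We do each job in one paragraph. For the first, we write the average over the retained particles as a sum with a \emph{fixed} number of terms and \emph{fixed} denominators; this is \eqref{eqn.telescope} below. The three cases, the two forms of the estimator and the conditional exchangeability are then all unnecessary: we need only that a sum does not depend on the order of its terms. For the second, we regard the weighted particles at time $1$ as the prior for a new filter. No auxiliary statement about blocks, test functions or martingales has to be propagated through time, and the first interval is no longer a special case.

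The ingredients have precedents. The single-interval conclusion is, in essence, Proposition 1 of \cite{SGL2026}, and both it and the use of symmetry go back to \cite{Pathak1976}. Our derivation of it amounts to optional stopping, done by hand, for the reversed martingale of sample means \citep{Doob1953}; optional stopping in reversed time is also the device of \cite{STS2004} in multiple testing. The cancellation of the total weight in \eqref{eqn.restart} is standard for particle filters. What we add is the reduction of the theorem to these two identities.

Section \ref{sec.Frank} defines the filter and contains the whole proof, first for one interval and then for any number. Section \ref{sec.Discussion} discusses what the proof says about the design of the filter.

\section{The Frankenfilter}
\label{sec.Frank}

\subsection{A single interval}

Fix a threshold $\ess$ and integers $0\le m_-\le m_+$, with $m_+\ge 1$. Simulations $Z^1,Z^2,\dots$ are drawn independently from a distribution $Q$. For an arbitrary success function $s\ge 0$, the total success after $n$ simulations is
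\[
R_n:=\sum_{j=1}^n s(Z^j).
\]
Algorithm \ref{alg.pool} returns the \emph{pool}, $Z^{1:N}$, of retained simulations. The first $m_-$ simulations are always retained; a later one is discarded if it takes the total to $\ess$ or beyond.

\begin{algorithm}[ht]
\caption{Sampling a pool}\label{alg.pool}
\begin{algorithmic}[1]
\Procedure{Pool}{$Q,s$}
\State Draw $Z^{1:m_-}$ from $Q$; $m\gets m_-$.
\While{$m<m_+$ \textbf{and} $R_m<\ess$}
\State $m\gets m+1$; draw $Z^m$ from $Q$.
\EndWhile
\State \textbf{if} $m=m_-$ \textbf{or} $R_m<\ess$ \textbf{then} $N\gets m$ \textbf{else} $N\gets m-1$.
\State \Return $Z^{1:N}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{On }$m_-=0$: to prevent an empty pool, \cite{SGL2026} permits this choice only when, in every interval, $s(Z^1)<\ess$ almost surely. The first simulation is then performed and retained anyway, and the output is the same as with $m_-=1$. We may, therefore, take $m_-\ge 1$ from here on.

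\begin{proposition}
\label{prop.pool}
For any function $g\ge 0$, the pool from Algorithm \ref{alg.pool} satisfies
\[
\Expect{\frac{1}{N}\sum_{j=1}^N g(Z^j)}=\Expect{g(Z^1)}.
\]
\end{proposition}

\textbf{Proof}: By monotone convergence we may suppose that $g$ is bounded. Draw all of $Z^{1:m_+}$ in advance, and let $A_n:=\frac{1}{n}\sum_{j=1}^n g(Z^j)$. For $m_-<n\le m_+$, the algorithm reaches simulation $n$ exactly when $R_{n-1}<\ess$, and then retains it exactly when $R_n<\ess$. Since $R_{n-1}\le R_n$, this means that $\{N\ge n\}=\{R_n<\ess\}$, so
\begin{equation}
\label{eqn.telescope}
A_N=A_{m_-}+\sum_{n=m_-+1}^{m_+}(A_n-A_{n-1})\,\ind{R_n<\ess}.
\end{equation}
Now $R_n$ is a symmetric function of the iid variables $Z^{1:n}$, so $\Expect{g(Z^j)\ind{R_n<\ess}}$ has the same value for every $j\le n$. Averaging over $j\le n$, or over $j\le n-1$, returns that value. Hence each term of the sum in \eqref{eqn.telescope} has mean zero, and $\Expect{A_N}=\Expect{A_{m_-}}=\Expect{g(Z^1)}$. $\square$

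\subsection{A sequence of observations}

In the full filter, a simulation for interval $t$ is a pair $Z=(X_{t-1},X_{(t-1,t]})$: a starting state, and a path ending at $X_t$ which is drawn from a proposal $q_t(\cdot|X_{t-1})$. We write $\pi\otimes q_t$ for the law of $Z$ when $X_{t-1}\sim\pi$. The success, $s_t(Z)\ge 0$, is arbitrary. The weight, $w_t(Z)\in[0,\infty)$, is $f_t(y_t|X_t)$ multiplied by the ratio of the densities of the path under the model and under the proposal. As always in importance sampling, the proposal must cover the paths that contribute to the likelihood, so that for all $x\in\cX$ and all functions $\phi\ge 0$,
\begin{equation}
\label{eqn.IS}
\Expect{w_t(Z)\phi(X_t)\mid X_{t-1}=x}=\int p_t(\md x'|x)\,f_t(y_t|x')\,\phi(x').
\end{equation}
This is the only property of the weights that we use.

Algorithm \ref{alg.full} is the general Frankenfilter \citep[Algorithm 4]{SGL2026}. Ancestor indices do not appear because picking an ancestor from the pool in proportion to its weight, and starting from its state, is the same as drawing the starting state from $\pi_{t-1}$. Line \ref{line.zero} spells out the usual convention for a pool whose weights are all zero.

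\begin{algorithm}[ht]
\caption{The Frankenfilter}\label{alg.full}
\begin{algorithmic}[1]
\Procedure{Frankenfilter}{$p_0,y_{1:T}$}
\State $\pi_0\gets p_0$.
\For{$t$ in $1:T$}
\State $Z^{1:N}\gets\textsc{Pool}(\pi_{t-1}\otimes q_t,\,s_t)$.\Comment{$Z^j$ ends at $X_t^j$}
\State $W^j\gets w_t(Z^j)$, $j=1,\dots,N$; $\Phat_t\gets\frac{1}{N}\sum_{j=1}^N W^j$.
\State \textbf{if} $\Phat_t=0$ \textbf{then} \Return $\Phat=0$.\label{line.zero}
\State $\pi_t\gets\sum_{j=1}^N W^j\delta_{X_t^j}\big/\sum_{j=1}^N W^j$.
\EndFor
\State \Return $\Phat=\prod_{t=1}^T\Phat_t$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{SGL2026}]
\label{thrm.unbiased}
For every model as above, and in particular for every prior $p_0$, the output of Algorithm \ref{alg.full} has expectation
\[
\Expect{\Phat}=P(y_{1:T}).
\]
\end{theorem}

\textbf{Proof}: We use induction on $T$; when $T=0$ both sides are $1$. For $T\ge 1$, let $\beta(x)$ be the likelihood of $y_{2:T}$ given $X_1=x$ (so $\beta\equiv 1$ if $T=1$), and condition on the first pool, $Z^{1:N}$. If $\Phat_1>0$, the remaining iterations are a run of Algorithm \ref{alg.full} on the $T-1$ observations $y_{2:T}$ with the prior $\pi_1$, under which their likelihood is $\int\beta\,\md\pi_1$. By the inductive hypothesis,
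\begin{equation}
\label{eqn.restart}
\Expect{\Phat\mid Z^{1:N}}=\Phat_1\int\beta\,\md\pi_1=\frac{1}{N}\sum_{j=1}^N W^j\beta(X_1^j).
\end{equation}
If $\Phat_1=0$, the two outer expressions are still equal, since both vanish. Proposition \ref{prop.pool} with $g(Z)=w_1(Z)\beta(X_1)$, followed by \eqref{eqn.IS}, now gives
\[
\Expect{\Phat}=\Expect{W^1\beta(X_1^1)}=\int p_0(\md x_0)\,p_1(\md x_1|x_0)\,f_1(y_1|x_1)\,\beta(x_1)=P(y_{1:T}).~~~\square
\]

\textbf{Generalisations}: the same proof covers three variations mentioned in \cite{SGL2026}, with $m_-\ge 1$ in each.
\begin{itemize}
\item \emph{Interval-specific tuning}. The values of $\ess$, $m_-$ and $m_+$ may depend on $t$. They, and the success function, may even depend on the earlier pools, since conditioning on the first pool again leaves a filter of the same kind.
\item \emph{A cost budget}. Suppose that each simulation also has a non-negative cost, and that reaching a budget is treated in the same way as reaching $\ess$. The event in \eqref{eqn.telescope} is then that both totals are below their limits, which is still symmetric in $Z^{1:n}$.
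\item \emph{No cap}. Suppose that $m_+=\infty$ and that the loop ends almost surely. Proposition \ref{prop.pool} with a cap of $n\ge m_-$ gives $\Expect{A_{\min(N,n)}}=\Expect{g(Z^1)}$. Let $n\to\infty$ for bounded $g$, and then use monotone convergence for general $g$. This includes the alive particle filter.
\end{itemize}

\section{Discussion}
\label{sec.Discussion}

Identity \eqref{eqn.telescope} displays each step of the Frankenfilter as a step of a standard filter with $m_-$ particles, followed by one mean-zero correction for each further particle. This explains why the bounds on the number of simulations introduce no bias: they only determine where the sum of corrections starts and ends.

It also explains why the particle that reaches the threshold is discarded. Were it kept, the indicator in \eqref{eqn.telescope} would be $\ind{R_{n-1}<\ess}$, which is not symmetric in $Z^{1:n}$. For example, with $Z^j\sim\mathsf{Bernoulli}(p)$, $g(z)=s(z)=z$, $\ess=m_-=1$ and $m_+=2$, the single correction would be $\frac{1}{2}(Z^2-Z^1)\ind{Z^1=0}$, whose mean is $p(1-p)/2$.

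We have considered only the expectation of the estimator. The variance bounds and tuning advice in \cite{SGL2026} are separate results, which we have not revisited.

\end{document}
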